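# Nonconvex equilibrium and fixed point problems under an error bound: linear convergence, and the exact minimax rate in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Takahashi–Zembayashi iteration for finding a fixed point of a relatively nonexpansive mapping $S$ that also solves an equilibrium problem with nonconvexity parameter $\theta$ and monotonicity ratio $\sigma$. The space is uniformly convex and uniformly smooth, and the resolvents are assumed to exist near the solution set. For $\theta\le\sigma$ this set is necessarily convex. For $\theta>\sigma$ the convergence theorems stated in [7] fail already in the plane. In the latter range we prove linear convergence in norm under an error bound whose constants satisfy two explicit inequalities. The proof requires the Lyapunov functional of the space to be symmetric up to a constant factor, as it is in $L^p$, $1<p<\infty$.

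In Hilbert spaces, under a global error bound with moduli $\kappa>0$ and $\lambda\ge1$, the result is exact. Put $\rho=2(\theta-\sigma)$. In infinite dimension, the best reduction of the distance to the solution set that a deterministic method can guarantee, with $n$ evaluations of $S$ and a bounded number of resolvent and bifunction evaluations, is
$$\min\Big\{1,\frac{\rho\kappa+\sqrt{\rho^2\kappa^2+\lambda^2-1}}{\lambda}\Big\}^n .$$
The iteration attains this factor when $2\rho\kappa\lambda<1$. When $2\rho\kappa\lambda>1$, even randomized methods need a number of evaluations exponential in the dimension.

**Keywords:** nonconvex equilibrium problems; relatively nonexpansive mappings; error bounds; linear convergence; oracle complexity

**Mathematics Subject Classification:** 47J25, 49J53, 90C33, 90C60

## 1. Introduction

Let $K$ be a subset of a real Banach space $X$ and let $\ell:K\times K\to\mathbb R$. The equilibrium problem of Blum and Oettli [5] asks for $\bar u\in K$ such that
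$$\ell(\bar u,u)\ge0\quad\text{for all }u\in K. \tag{1.1}$$
It contains convex minimization, variational inequalities and Nash equilibria. To allow nonconvex data, Bounkhel and Al-Sinan [8] added a quadratic term to (1.1). The Banach space form of their problem [6] is
$$\text{find }\bar u\in K\text{ such that }\ \ell(\bar u,u)+\theta V(J\bar u;u)\ge0\quad\text{for all }u\in K. \tag{1.2}$$
Here $\theta\ge0$, $J$ is the normalized duality mapping, and $V(x^*;u)=\|x^*\|^2-2\langle x^*,u\rangle+\|u\|^2$.

Let $\Omega$ be the set of solutions of (1.2) that are fixed by a relatively nonexpansive mapping $S:K\to K$, and let $T_t$ be the resolvent of (1.2). For convex data and $\theta=0$, Takahashi and Zembayashi [18] analyzed the iteration
$$u_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JSx_n\big),\qquad x_{n+1}=T_{t_n}u_{n+1}. \tag{1.3}$$
Bounkhel [7] considered (1.3) for prox-regular $K$, bifunctions with monotonicity ratio $\sigma$, and $\theta<\sigma+1/(2t_n)$. Theorem 4.1 of [7] asserts that the generalized projections of $x_n$ onto $\Omega$ converge strongly. Theorem 4.3 of [7] asserts, under further assumptions, that a subsequence of $(x_n)$ converges.

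This parameter range consists of two different parts. For $\theta\le\sigma$ the hypotheses force $\Omega$ to be convex (Proposition 3.3). For every $\theta>\sigma$ both assertions are false without an additional hypothesis (Example 3.4). Our aim is to supply such a hypothesis, in the form of an error bound, and to determine how strong it has to be. We obtain the following results.

1. For arbitrary $\theta$, in a class of spaces containing $L^p$, $1<p<\infty$, the iterates themselves converge linearly in norm. The assumption is a local error bound whose constants satisfy two explicit inequalities. Neither $K$ nor $\Omega$ has to be convex or prox-regular (Theorem 4.1).
2. For $\theta\le\sigma$ no error bound is needed. The conclusions of [7] then hold for the whole sequence, without prox-regularity, trustworthiness, semicontinuity or tangential conditions (Theorem 4.4).
3. In Hilbert spaces, for $\theta>\sigma$ and a global error bound with given moduli, we characterize the constant parameters for which (1.3) always converges (Theorem 5.1).
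4. For the same class in infinite dimension, we compute the exact minimax rate over all deterministic methods with a bounded number of oracle calls. Whenever any progress can be guaranteed, (1.3) with suitable parameters is optimal (Theorem 5.2). Strictly beyond that threshold, randomized methods have cost exponential in the dimension (Theorem 5.4).

The idea that an error bound can compensate for a lack of monotonicity comes from earlier work. Leventhal [11] proved linear convergence of the monotone proximal point method under metric subregularity, and Pennanen [16] obtained local convergence without monotonicity. Closest to our convergence theorem are the theory of almost averaged mappings and their compositions of Luke, Thao and Tam [13], and the treatment of submonotone operators by Luke and Tam [12]; see also [2, 20]. These works analyze given iterations in Euclidean or Hilbert spaces. For $S=I$ in a Hilbert space, our one-step estimate is a calculation of the same kind.

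Tight factors for the relaxed proximal point method in the monotone case appear in [9, 19], with extremal examples that include planar rotations. Park and Ryu [15] found exactly optimal methods for a single nonexpansive or contractive mapping. Our lower bounds use the resisting oracle technique of Nemirovski and Yudin [14]. To our knowledge, the Banach space estimate for the common solution problem, its threshold and its minimax rate are new.

Section 2 collects properties of $V$. Section 3 studies the resolvent and the solution set. Convergence is proved in Section 4 and optimality in Section 5.

## 2. Preliminaries

From now on, $X\neq\{0\}$ is uniformly convex and uniformly smooth. Then $J:X\to X^*$ is a strictly monotone bijection, and it is uniformly continuous on bounded sets [17]. We abbreviate
$$\phi(y,x):=V(Jx;y).$$
This function vanishes only for $y=x$, and $\phi(y,x)=\|x-y\|^2$ in a Hilbert space. The definition gives
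$$\phi(y,x)\ge(\|x\|-\|y\|)^2,\qquad \phi(y,x)+\phi(x,y)=2\langle Jx-Jy,x-y\rangle, \tag{2.1}$$
$$\phi(p,u)=\phi(p,x)+\phi(x,u)+2\langle Ju-Jx,x-p\rangle . \tag{2.2}$$
We use two known facts, from [10] and [1] respectively.

**Proposition 2.1.**

1. *If $\phi(a_n,b_n)\to0$ and one of the two sequences is bounded, then $\|a_n-b_n\|\to0$.*
2. *If $C$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $y=\pi_C(Jx)$ on $C$. It satisfies $\phi(p,y)+\phi(y,x)\le\phi(p,x)$ for all $p\in C$.*

A mapping $S:K\to K$ with fixed point set $F(S)\ne\emptyset$ is *relatively nonexpansive* if it has two properties. First, $\phi(p,Sx)\le\phi(p,x)$ for all $p\in F(S)$ and $x\in K$. Second, $w\in F(S)$ whenever $x_n\in K$, $x_n\rightharpoonup w\in K$ and $\|x_n-Sx_n\|\to0$.

**Definition 2.2.** The *asymmetry constant* of $X$ is
$$s:=\sup_{x\ne y}\frac{\phi(x,y)}{\phi(y,x)}\in[1,\infty].$$

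Its reciprocal is the symmetry coefficient of Bauschke, Bolte and Teboulle [4] for the function $\|\cdot\|^2$.

**Example 2.3.** In a Hilbert space $s=1$. We check that $s<\infty$ in $L^p$, $1<p<\infty$. For unit vectors $x,y$ and $a,b\ge0$,
$$\phi(ax,by)=(a-b)^2+ab\,\phi(x,y),$$
so only unit vectors need to be considered. For these,
$$\phi(x,y)=\frac2p\int\psi(x,y),\qquad \psi(\xi,\zeta)=|\xi|^p-p|\zeta|^{p-1}\operatorname{sgn}(\zeta)\,\xi+(p-1)|\zeta|^p .$$
The quotient $\psi(\xi,\zeta)/\psi(\zeta,\xi)$ is homogeneous of degree zero and continuous off the diagonal. By Taylor's formula it tends to $1$ at every nonzero point of the diagonal. Hence it is bounded, and integration gives $s<\infty$.

**Lemma 2.4.** *Let $s<\infty$ and $x,y\in X$.*

1. *For $0<\xi\le1$ we have $\phi(y+\xi(x-y),y)\le\xi^{1+1/s}\phi(x,y)$.*
2. *If $b>0$ and $\|x\|,\|y\|\le b$, then $\|x-y\|^{1+s}\le(3b)^{1+s}b^{-2}\phi(x,y)$.*

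*Proof.* Assume $x\ne y$. Put $z_\xi=y+\xi(x-y)$ and $h(\xi)=\phi(z_\xi,y)$. By (2.1),
$$\xi h'(\xi)=2\langle Jz_\xi-Jy,z_\xi-y\rangle=h(\xi)+\phi(y,z_\xi).$$
This lies between $(1+1/s)h(\xi)$ and $(1+s)h(\xi)$. So on $(0,\infty)$ the function $h(\xi)/\xi^{1+1/s}$ is nondecreasing and $h(\xi)/\xi^{1+s}$ is nonincreasing. The first fact gives (1).

For (2), take $\xi=3b/\|x-y\|>1$. Then $\|z_\xi\|\ge2b$, so $h(\xi)\ge b^2$ by (2.1). Therefore $h(1)\ge b^2\xi^{-1-s}$. □

## 3. Nonconvex equilibrium problems and their resolvents

Let $K\subset X$ be any nonempty set. Write $EP(\ell,\theta)$ for the solution set of (1.2). For $t>0$ the resolvent is
$$T_tu=\Big\{x\in K:\ \ell(x,y)+\theta\phi(y,x)+\tfrac1t\langle Jx-Ju,y-x\rangle\ge0\ \text{ for all }y\in K\Big\}.$$
Given $\sigma\ge0$, we set
$$\rho=2\max\{\theta-\sigma,0\},\qquad \Omega=F(S)\cap EP(\ell,\theta),\qquad d(u)=\inf_{p\in\Omega}\phi(p,u).$$
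Our hypotheses are the following.

- **(H1)** $\ell(x,y)+\ell(y,x)\le-\sigma[\phi(x,y)+\phi(y,x)]$ for all $x,y\in K$.
- **(H2)** $S:K\to K$ is relatively nonexpansive and $\Omega\ne\emptyset$.
- **(H3)** $\alpha_n\in[0,1]$, $t_n>0$, and $\rho t_n\le\tau$ for all $n$, where $0\le\tau<1$.
- **(H4)** For some $R\in(0,\infty]$, the set $U=\{u\in X:d(u)<R\}$ is contained in $\operatorname{dom}T_{t_n}$ for every $n$.

The inequality $\rho t<1$ is the step restriction of [7]. That paper assumes (H4) with $R=\infty$.

For $x\in K$, define
$$A(x)=\{a\in X^*:\ \ell(x,y)+\theta\phi(y,x)\ge\langle a,y-x\rangle\ \text{ for all }y\in K\}.$$
Then $EP(\ell,\theta)=A^{-1}(0)$, and $x\in T_tu$ exactly when $(Ju-Jx)/t\in A(x)$. Let $a\in A(x)$ and $a'\in A(x')$. Adding the two defining inequalities and using (H1) and (2.1), we obtain
$$\langle a-a',x-x'\rangle\ge-\rho\langle Jx-Jx',x-x'\rangle . \tag{3.1}$$
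When $s<\infty$, we put
$$\varepsilon=(1+s)\tau,\qquad m=(1-\tau)^{1+s}.$$
Bernoulli's inequality gives $m\ge1-\varepsilon$.

**Proposition 3.1.** *Assume (H1), and let $t>0$ satisfy $\rho t\le\tau<1$. Then $T_t$ is single-valued on its domain, and its fixed point set is $EP(\ell,\theta)$. Let $x=T_tu$ and $p\in EP(\ell,\theta)$.*

1. *If $\rho=0$, then $\phi(p,x)+\phi(x,u)\le\phi(p,u)$.*
2. *If $s<\infty$, then $(1-\varepsilon)\phi(p,x)+\phi(x,u)\le\phi(p,u)$.*
3. *If $s<\infty$, then $m\,\phi(p,x)\le\phi(p,u)$.*

*Proof.* If $x,x'\in T_tu$, then (3.1) gives $(1-\rho t)\langle Jx-Jx',x-x'\rangle\le0$, so $x=x'$. Also, $u=T_tu$ is equivalent to $0\in A(u)$.

Applying (3.1) to $x$ and $p$ yields
$$2\langle Ju-Jx,x-p\rangle\ge-\rho t\,[\phi(p,x)+\phi(x,p)]. \tag{3.2}$$
Together with (2.2), this proves (1) and (2).

For (3), let $\xi=(1-\tau)^s$ and $z=p+\xi(x-p)$. By (2.2),
$$0\le\phi(z,u)=\phi(z,p)+\phi(p,u)-2\xi\langle Ju-Jp,x-p\rangle .$$
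By (3.2) and (2.1), $2\langle Ju-Jp,x-p\rangle\ge(1-\tau)[\phi(p,x)+\phi(x,p)]$. Lemma 2.4(1) now gives
$$\phi(p,u)\ge\xi(1-\tau)[\phi(p,x)+\phi(x,p)]-\xi^{1+1/s}\phi(x,p)=m\,\phi(p,x).\qquad\square$$

For $x\in K$ and $\alpha\in[0,1]$, put
$$M_\alpha x=J^{-1}(\alpha Jx+(1-\alpha)JSx),\qquad \Delta_\alpha(x)=\alpha\|x\|^2+(1-\alpha)\|Sx\|^2-\|M_\alpha x\|^2 .$$
For every $p\in X$, expansion gives
$$\alpha\phi(p,x)+(1-\alpha)\phi(p,Sx)-\phi(p,M_\alpha x)=\Delta_\alpha(x).$$
Taking first $p=M_\alpha x$ and then, under (H2), $p\in\Omega$, we find
$$\Delta_\alpha(x)=\alpha\phi(M_\alpha x,x)+(1-\alpha)\phi(M_\alpha x,Sx)\ge0, \tag{3.3}$$
$$\phi(p,M_\alpha x)\le\phi(p,x)-\Delta_\alpha(x)\qquad(p\in\Omega). \tag{3.4}$$
In a Hilbert space, $\Delta_\alpha(x)=\alpha(1-\alpha)\|x-Sx\|^2$.

The next estimate follows the iteration from $u_n$ to $u_{n+1}$. With this grouping of the steps, both residuals are measured at the same point $x_n$.

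**Proposition 3.2.** *Assume (H1), (H2), $s<\infty$, and $\rho t\le\tau<1$ with $t>0$. For $\gamma_1\ge0$ and $\gamma_2\ge1$, put*
$$\Gamma=\max\{\gamma_2,\ 1+\gamma_1(1-\varepsilon)\},\qquad c=\frac{\Gamma-1+\gamma_1(m-1+\varepsilon)}{\Gamma m}. \tag{3.5}$$
*If $x=T_tu$ satisfies $d(x)\le\gamma_1\phi(x,u)+\gamma_2\Delta_\alpha(x)$, then $d(M_\alpha x)\le c\,d(u)$. Moreover, $c<1$ if and only if*
$$\gamma_1\varepsilon<1\qquad\text{and}\qquad\gamma_2(1-m)+\gamma_1(m-1+\varepsilon)<1. \tag{3.6}$$
*In particular, $c<1$ whenever $\varepsilon\max\{\gamma_1,\gamma_2\}<1$.*

*Proof.* Since $\Gamma\ge\gamma_2$, we have $\Gamma\Delta_\alpha(x)\ge d(x)-\gamma_1\phi(x,u)$. Let $p\in\Omega$. Using (3.4), $\Gamma\ge1$ and Proposition 3.1(2), we get
$$\begin{aligned}
\Gamma d(M_\alpha x)&\le(\Gamma-1)d(x)+\gamma_1\phi(x,u)\\
&\le[\Gamma-1-\gamma_1(1-\varepsilon)]\,\phi(p,x)+\gamma_1\phi(p,u).
\end{aligned}$$
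The bracket is nonnegative. By Proposition 3.1(3), the right side is therefore at most $\Gamma c\,\phi(p,u)$. Taking the infimum over $p$ proves the estimate.

The inequality $c<1$ is equivalent to
$$\Gamma(1-m)+\gamma_1(m-1+\varepsilon)<1 .$$
Since $m\le1$, this holds if and only if it holds with $\Gamma$ replaced by each of the two numbers in (3.5). The number $\gamma_2$ gives the second condition in (3.6). For the number $1+\gamma_1(1-\varepsilon)$, the left side equals $1-m+m\gamma_1\varepsilon$, which gives the first condition.

The last assertion follows because $1-m$ and $m-1+\varepsilon$ are nonnegative and have sum $\varepsilon$. □

**Proposition 3.3.** *Assume (H1)–(H4). If $s<\infty$, then $\Omega$ is closed. If $\theta\le\sigma$, then $\Omega$ is closed and convex, whatever the value of $s$.*

*Proof.* The set $U$ is open, since $d$ is an infimum of continuous functions. It contains $\overline\Omega$. Write $T=T_{t_0}$.

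Let $s<\infty$ and $u\in\overline\Omega$. Letting $p\to u$ within $\Omega$ in $m\phi(p,Tu)\le\phi(p,u)$ gives $Tu=u$. Thus $u\in EP(\ell,\theta)\subset K$. The same limit in $\phi(p,Su)\le\phi(p,u)$ gives $Su=u$.

Now let $\theta\le\sigma$, let $C$ be the closed convex hull of $\Omega$, and let $u\in C\cap U$. The function $p\mapsto\phi(p,Tu)-\phi(p,u)$ is continuous and affine. It is nonpositive on $\Omega$, hence on $C$. Evaluating at $p=u$ gives $Tu=u$, so $u\in K$. The same argument then gives $Su=u$.

Thus $\Omega=C\cap U$. Since $\overline\Omega\subset C\cap U$, the set $\Omega$ is closed. It is also relatively open in the connected set $C$, so $\Omega=C$. □

Several examples below have the following form. Let $K=H$ be a Hilbert space, let $\theta>\sigma$, and let $B:H\to H$ satisfy
$$\langle Bx-By,x-y\rangle\ge-\rho\|x-y\|^2 . \tag{3.7}$$
Define
$$\ell_B(x,y)=\langle Bx,y-x\rangle-\theta\|y-x\|^2 .$$
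Then $\ell_B(x,y)+\ell_B(y,x)\le(\rho-2\theta)\|x-y\|^2=-2\sigma\|x-y\|^2$, which is (H1). For this bifunction, $A(x)=\{Bx\}$ and $T_t=(I+tB)^{-1}$.

**Example 3.4.** Let $\theta>\sigma\ge0$ be arbitrary. Take $K=H=\mathbb R^2$, $S=I$, and $B(\xi,\zeta)=(2\rho\zeta,0)$. Then (3.7) holds, $\Omega=\mathbb R\times\{0\}$, and $T_t(\xi,\zeta)=(\xi-2\rho t\zeta,\zeta)$. For $t_n=t\in(0,1/\rho)$, $\alpha_n=1/2$ and $x_0=(0,1)$,
$$x_n=(-2n\rho t,1),\qquad \pi_\Omega(x_n)=(-2n\rho t,0).$$
Neither sequence has a convergent subsequence.

All hypotheses of Theorems 4.1 and 4.3 of [7] hold here, with the first assumption of that paper read in its usual form $\ell(x,x)=0$. Indeed, $\ell_B$ is continuous, $K$ is convex and ball compact, $d(x_0)=1$, and the tangential condition is trivial for $K=H$. The gap is in the proof of [7, Proposition 3.1(2)], which needs $1+2t(\sigma-\theta)\ge1$, whereas only positivity of this factor is assumed.

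## 4. Convergence results

Generalized projections onto a nonconvex set need not exist or be unique. We therefore call $(y_n)\subset\Omega$ a *shadow* of $(x_n)$ if $\phi(y_n,x_n)-d(x_n)\to0$. Shadows always exist, and every selection of generalized projections is a shadow. The error bound we use is the following.

- **(E)** There are $\gamma_1\ge0$ and $\gamma_2\ge1$ such that, for all $n\ge1$, $u\in U$ and $x=T_{t_{n-1}}u$,
$$d(x)\le\gamma_1\phi(x,u)+\gamma_2\Delta_{\alpha_n}(x).$$

**Theorem 4.1.** *Assume $s<\infty$, (H1)–(H4), (E) and (3.6). Let $c<1$ be given by (3.5), and let $x_0\in K\cap U$. Then (1.3) is well defined and*
$$d(u_{n+1})\le c^n d(x_0)\qquad(n\ge0).$$
*There are $\bar y\in\Omega$ and $C\ge0$ such that*
$$\|x_{n+1}-\bar y\|+\|u_{n+1}-\bar y\|\le C\,c^{\,n/(1+s)}\qquad(n\ge0).$$
*Every shadow of $(x_n)$ converges strongly to $\bar y$.*

*Proof.* By (3.4), $d(u_1)\le d(x_0)<R$. If $u_n\in U$, then $x_n$ exists and is unique by (H4) and Proposition 3.1. Proposition 3.2 gives $d(u_{n+1})\le c\,d(u_n)$, so $u_{n+1}\in U$. This proves the first assertion by induction.

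For $n\ge1$, put $\delta_n=d(u_n)/m$, so that $\delta_n\le c^{n-1}d(x_0)/m$. By (3.4) and Proposition 3.1(3),
$$\phi(p,z)\le\phi(p,u_n)/m\qquad\text{for }p\in\Omega,\ z\in\{u_n,x_n,u_{n+1}\}. \tag{4.1}$$
Let $p$ run through a minimizing sequence for $d(u_n)$. By (2.1), the norms of $u_n,x_n,u_{n+1}$ differ by at most $2\sqrt{\delta_n}$. Since $\sum\sqrt{\delta_n}<\infty$, both $(u_n)$ and $(x_n)$ are bounded. By (2.1) again, all $p\in\Omega$ with $\phi(p,u_n)\le d(u_n)+1$ lie in a ball independent of $n$.

We can now apply Lemma 2.4(2) to (4.1), along the same minimizing sequences. It gives a constant $C_1$ such that
$$\operatorname{dist}(u_n,\Omega)+\|x_n-u_n\|+\|u_{n+1}-u_n\|\le C_1\delta_n^{1/(1+s)} .$$
Summing the geometric series shows that $(u_n)$ and $(x_n)$ converge, at the stated rate, to a common limit $\bar y\in\overline\Omega$. By Proposition 3.3, $\bar y\in\Omega$.

Finally, $d(x_n)\le\delta_n\to0$. Every shadow therefore satisfies $\phi(y_n,x_n)\to0$, and Proposition 2.1(1) gives $y_n\to\bar y$. □

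In 2-uniformly smooth spaces, (E) can be derived from a condition on the problem alone. For $\kappa>0$ and $\lambda\ge1$, consider
$$\operatorname{dist}(x,\Omega)^2\le\kappa^2\|a\|^2+\frac{\lambda^2}4\|Jx-JSx\|^2\qquad\text{for all }x\in K,\ a\in A(x). \tag{4.2}$$
For $S=I$, this is global metric subregularity of $A$ with modulus $\kappa$.

**Corollary 4.2.** *Suppose that $s<\infty$ and that $\phi(y,x)\le\Lambda\|x-y\|^2$ for all $x,y\in X$. Assume (H1), (H2), (4.2) and*
$$(1+s)\Lambda^2\rho\kappa\lambda<1 .$$
*Take $\alpha_n=1/2$ and $t_n=\kappa/\lambda$, and assume (H4). Then the conclusions of Theorem 4.1 hold, with $\tau=\rho\kappa/\lambda$ and $\gamma_1=\gamma_2=\Lambda^2\lambda^2$.*

One can take $\Lambda=1$ in Hilbert spaces and $\Lambda=p-1$ in $L^p$, $2\le p<\infty$ [21].

*Proof.* Necessarily $\Lambda\ge1$, so $\tau<1$ and $\gamma_2\ge1$. By (2.2), for all $x,u,z\in X$,
$$\phi(x,u)\ge2\langle Ju-Jx,z-x\rangle-\Lambda\|z-x\|^2 .$$
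Maximizing over $z$ gives $\|Ju-Jx\|^2\le\Lambda\phi(x,u)$. By (3.3), it follows that $\frac14\|Jx-JSx\|^2\le\Lambda\Delta_{1/2}(x)$.

Now use $d(x)\le\Lambda\operatorname{dist}(x,\Omega)^2$ and (4.2) with $a=\lambda(Ju-Jx)/\kappa$. This gives (E) with the stated constants. Finally, $\varepsilon\gamma_1=(1+s)\Lambda^2\rho\kappa\lambda<1$, so (3.6) holds. □

**Example 4.3.** (1) Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz. Take $K=\mathbb R^2$, $S=I$, $\sigma=0$, $\theta=1/8$, and $\ell=\ell_B$ with $B(\xi,\zeta)=(0,\zeta-f(\xi))$. The inequality $b^2-|ab|\ge-a^2/4$ gives (3.7) with $\rho=1/4$. The resolvents are everywhere defined, and (4.2) holds with $\kappa=\lambda=1$. So Corollary 4.2 applies, and $\Omega$ is the graph of $f$. For $f=|\cdot|$ this set is not prox-regular.

(2) Let $K$ be the unit sphere of $L^p[0,1]$, $1<p<\infty$. Take $\ell=0$, $\sigma=0<\theta$, and $Sx=(2\chi-1)x$, where $\chi$ is the indicator function of $[0,1/2]$. Then $\Omega=\{x\in K:\chi x=x\}$. Let $t_n=t$, $\tau=\rho t<1$ and $R=\tau^2$. For $u\in U$ we have $\|u\|>1-\tau$ by (2.1). With $x=u/\|u\|$ and $y\in K$,
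$$\langle Ju-Jx,y-x\rangle=\tfrac12(1-\|u\|)\phi(y,x)\le t\theta\phi(y,x).$$
Hence $T_tu=x$ and (H4) holds.

For $x\in K$ we have $d(x)=2-2\|\chi Jx\|$ and $\Delta_{1/2}(x)=1-\|\chi Jx\|^2\ge d(x)/2$. Since $\Delta_\alpha(x)$ is nonnegative and concave in $\alpha$, (E) holds with $\gamma_1=0$ and $\gamma_2=4$ whenever $\alpha_n\in[1/4,3/4]$. Thus Theorem 4.1 applies to this nonconvex $K$ if $4(1+s)\rho t<1$.

When $\theta\le\sigma$, neither (E) nor finiteness of $s$ is needed. Once Proposition 3.3 is available, the proof follows the convex argument of [18].

**Theorem 4.4.** *Assume (H1)–(H4) and $\theta\le\sigma$, and let $x_0\in K\cap U$. Then (1.3) is well defined, and $y_n=\pi_\Omega(Jx_n)$ converges strongly to some $\bar y\in\Omega$. If also $\liminf\alpha_n(1-\alpha_n)>0$ and $\inf t_n>0$, the following hold.*

1. *If bounded subsets of $K$ are relatively compact, then $x_n\to\bar y$ and $u_n\to\bar y$.*
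2. *If $J$ is weakly sequentially continuous, then $x_n\rightharpoonup\bar y$ and $u_n\rightharpoonup\bar y$.*

*Proof.* For $p\in\Omega$, (3.4) and Proposition 3.1(1) give
$$\phi(p,x_{n+1})+\phi(x_{n+1},u_{n+1})\le\phi(p,u_{n+1})\le\phi(p,x_n)-\Delta_{\alpha_n}(x_n). \tag{4.3}$$
By induction, the iterates exist and stay in $U$. They are bounded, and $d(x_n)$ is nonincreasing. The points $y_n$ exist by Proposition 3.3 and are bounded by (2.1). For $k\ge n$, Proposition 2.1(2) and (4.3) give
$$\phi(y_n,y_k)\le\phi(y_n,x_k)-d(x_k)\le d(x_n)-d(x_k).$$
So $(y_n)$ is a Cauchy sequence by Proposition 2.1(1), and its limit $\bar y$ lies in $\Omega$.

Under the additional assumptions, (4.3), (3.3) and Proposition 2.1(1) give $x_n-u_n\to0$ and $x_n-Sx_n\to0$. Moreover, $a_n:=(Ju_n-Jx_n)/t_{n-1}$ belongs to $A(x_n)$ and tends to $0$.

In both cases, every subsequence has a further subsequence along which $x_n\rightharpoonup w$ and $Jx_n\rightharpoonup Jw$ for some $w$. In case (1) the convergence can be taken to be strong. It suffices to prove $w=\bar y$.

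Along this subsequence, $\phi(p,w)\le\liminf\phi(p,x_n)\le\phi(p,x_0)$ for $p\in\Omega$. Thus $w\in U$, and $z=T_{t_0}w$ exists. By (3.1),
$$\big\langle (Jw-Jz)/t_0-a_n,\ z-x_n\big\rangle\ge0 .$$
In the limit, $\langle Jw-Jz,z-w\rangle\ge0$, so $w=z\in EP(\ell,\theta)\subset K$. By (H2), $Sw=w$, and hence $w\in\Omega$.

Proposition 2.1(2) and (2.2) now give $\langle Jx_n-Jy_n,y_n-w\rangle\ge0$. In the limit, $\langle Jw-J\bar y,\bar y-w\rangle\ge0$, so $w=\bar y$. □

## 5. Optimality results in Hilbert spaces

Fix $\theta>\sigma\ge0$, $\kappa>0$ and $\lambda\ge1$. For a real Hilbert space $H$, let $\mathcal P(H)$ be the class of problems $(K,\ell,S)$ that satisfy (H1), (H2), (4.2), and $\operatorname{dom}T_t=H$ for $0<t<1/\rho$. Put
$$q=2\rho\kappa\lambda,\qquad r=\frac{\rho\kappa+\sqrt{\rho^2\kappa^2+\lambda^2-1}}{\lambda}.$$
The number $r$ is the unique positive root of
$$\lambda^2r^2=qr+\lambda^2-1 . \tag{5.1}$$
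Consequently, $r-1$ has the same sign as $q-1$.

We first show that neither inequality in (3.6) can be weakened.

**Theorem 5.1.** *Let $\alpha_n=\alpha\in[0,1]$ and $t_n=t\in(0,1/\rho)$. The following are equivalent.*

1. *For every $H$, every problem in $\mathcal P(H)$ and every $x_0\in K$, the sequence $(x_n)$ converges strongly to a point of $\Omega$.*
2. *The parameters satisfy*
$$2\rho\kappa^2<t\qquad\text{and}\qquad\lambda^2\rho t(2-\rho t)<4\alpha(1-\alpha)(1-\rho^2\kappa^2). \tag{5.2}$$

*Such a pair $(\alpha,t)$ exists if and only if $q<1$.*

*Proof.* Put $\beta=4\alpha(1-\alpha)$ and $\tau=\rho t$. Then $\varepsilon=2\tau$ and $m=(1-\tau)^2$. If $\beta>0$, (4.2) gives (E) on $U=H$ with
$$\gamma_1=\kappa^2/t^2,\qquad\gamma_2=\lambda^2/\beta . \tag{5.3}$$
For these constants, (3.6) is exactly (5.2). Since (5.2) forces $\beta>0$, Theorem 4.1 shows that (2) implies (1).

Suppose that (5.2) fails. We take $K=H=\mathbb C$, regarded as a real plane, and $\ell=\ell_B$.

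- If $\rho\kappa\ge1$, let $B=-\rho I$ and $S=I$. Then $|x_{n+1}|=|x_n|/(1-\tau)$.
- If $\rho\kappa<1$ and $t\le2\rho\kappa^2$, let $S=I$ and $Bx=\zeta x$, where $\operatorname{Re}\zeta=-\rho$ and $|\zeta|=1/\kappa$. Then $|x_{n+1}|^2=|x_n|^2/(1-2\rho t+t^2/\kappa^2)$.
- If $\rho\kappa<1$ and the second inequality fails, let $B=-\rho I$ and $Sx=\omega x$, where $|\omega|=1$ and $\lambda^2|1-\omega|^2/4=1-\rho^2\kappa^2$. Then
$$|x_{n+1}|^2=\frac{1-\beta(1-\rho^2\kappa^2)/\lambda^2}{(1-\tau)^2}\,|x_n|^2 .$$

In each case the problem belongs to $\mathcal P(H)$, $\Omega=\{0\}$, and $|x_{n+1}|\ge|x_n|$. So (1) fails.

If (5.2) holds, then $\rho\kappa<1$ and $2\rho^2\kappa^2<\tau<1$. Since $\tau(2-\tau)$ increases on $[0,1]$, the second inequality gives $q^2(1-\rho^2\kappa^2)<1-\rho^2\kappa^2$, so $q<1$. Conversely, if $q<1$, then $(\alpha,t)=(1/2,\kappa/\lambda)$ satisfies (5.2). □

We now compare (1.3) with arbitrary algorithms. A *method* is given $K$, the constants $\theta,\sigma,\kappa,\lambda$, and a point $u_0\in H$. It makes calls of three kinds:

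- at $x\in K$, it can obtain the function $\ell(x,\cdot)$;
- at $u\in H$, it can obtain $T_tu$, for a step $t\in(0,1/\rho)$ of its choice;
- at $x\in K$, it can obtain $Sx$.

It then returns a point $z\in H$. Each call, and the output, may depend arbitrarily on the earlier answers. The total number of calls must be bounded by a number $N$ that depends on the method but not on the problem.

**Theorem 5.2.** *Let $H$ be infinite-dimensional and $n\ge0$. Then*
$$\inf_{\text{methods}}\ \sup_{\mathcal P(H),\ u_0\notin\Omega}\ \frac{\operatorname{dist}(z,\Omega)}{\operatorname{dist}(u_0,\Omega)}=\min\{1,r\}^n ,$$
*where the infimum is over deterministic methods that call $S$ at most $n$ times. If $q<1$, the infimum is attained by*
$$z=(M_{1/2}T_t)^nu_0,\qquad t=\frac{\kappa}{\lambda r},$$
*that is, by (1.3) with $\alpha_n=1/2$, $t_n=t$ and $x_0=T_tu_0$.*

The lower bound uses a family of problems in which the resolvent moves points along one fixed direction only.

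**Lemma 5.3.** *Let $H=\mathbb R\times Y$, where $Y$ is a Hilbert space. Let $g:Y\to[0,\infty)$ be 1-Lipschitz with zero set $Z\ne\emptyset$. Let $S_0:Y\to Y$ be relatively nonexpansive with $Z\subset F(S_0)$, and suppose that*
$$\operatorname{dist}(y,Z)^2\le qr\,g(y)^2+\frac{\lambda^2}4\|y-S_0y\|^2\qquad(y\in Y). \tag{5.4}$$
*Put $\nu=1/(\kappa\lambda r)$, $\mu=(\lambda^2-1)\nu$ and $b=2\sqrt{\rho(\rho+\mu)}$, and define*
$$B(\xi,y)=(\mu\xi+b\,g(y),\,0),\qquad S(\xi,y)=(-\xi,\,S_0y).$$
*Then $(H,\ell_B,S)\in\mathcal P(H)$ and $\Omega=\{0\}\times Z$. The answer to a call of $\ell_B$ or $T_t$ at $(\xi,y)$ depends on $g$ only through the number $g(y)$.*

*Proof.* Let $x=(\xi,y)$ and $x'=(\xi',y')$. Then
$$\langle Bx-Bx',x-x'\rangle+\rho\|x-x'\|^2\ge\big(\sqrt{\rho+\mu}\,|\xi-\xi'|-\sqrt\rho\,\|y-y'\|\big)^2,$$
so (3.7) holds. The resolvent is everywhere defined and equals
$$T_t(\xi,y)=\Big(\frac{\xi-tb\,g(y)}{1+t\mu},\ y\Big).$$
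This formula and the definition of $\ell_B$ prove the last assertion. The mapping $S$ is relatively nonexpansive with $F(S)=\{0\}\times F(S_0)$. Hence $\Omega=\{0\}\times Z$.

It remains to check (4.2). Write $E=\lambda^2-1$. We have $qr\nu=2\rho$, and (5.1) gives $\kappa^{-2}=\nu^2(qr+E)$. Therefore
$$qr(\kappa^{-2}+E\nu^2)=4\rho^2+4\rho\mu=b^2 .$$
Apply the Cauchy–Schwarz inequality to
$$b\,g(y)=\kappa^{-1}\cdot\kappa\big(\mu\xi+b\,g(y)\big)-\sqrt E\,\nu\cdot\sqrt E\,\xi .$$
It gives $qr\,g(y)^2\le\kappa^2\|Bx\|^2+E\xi^2$. By (5.4),
$$\operatorname{dist}(x,\Omega)^2=\xi^2+\operatorname{dist}(y,Z)^2\le\kappa^2\|Bx\|^2+\lambda^2\xi^2+\frac{\lambda^2}4\|y-S_0y\|^2 .$$
The last two terms add up to $\frac{\lambda^2}4\|x-Sx\|^2$. □

*Proof of Theorem 5.2.* **Upper bound.** If $q\ge1$, return $u_0$. If $q<1$, take $\alpha=1/2$ and $t=\kappa/(\lambda r)$. Then $\tau=\rho t\le1/2$, since $\lambda r\ge2\rho\kappa$. The constants (5.3) are $\gamma_1=\lambda^2r^2$ and $\gamma_2=\lambda^2$, and $\gamma_1\varepsilon=qr$. By (5.1),
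$$1+\gamma_1(1-\varepsilon)=\lambda^2=\Gamma .$$
Thus $c=\gamma_1/\Gamma=r^2$. Proposition 3.2 gives $\operatorname{dist}(M_{1/2}T_tu,\Omega)\le r\operatorname{dist}(u,\Omega)$ for every $u\in H$.

For the lower bounds, fix a deterministic method. Write $H=\mathbb R\times Y$, and take $K=H$ and $u_0=0$. We answer the calls by the formulas of Lemma 5.3, choosing the values of $g$ and $S_0$ as the calls arrive. Afterwards we exhibit a single problem that produces all these answers.

**Lower bound for $q\ge1$.** Answer with $S_0=I$ and $g(y)=\sqrt{1+\|y\|^2}$. When the method stops, choose a unit vector $p\in Y$ orthogonal to the $Y$-components of all queried points and of $z$. The function $g(y)=\|y-p\|$ agrees with all the answers. It satisfies (5.4) because $qr\ge1$. For the resulting problem, $\operatorname{dist}(u_0,\Omega)=1$ and $\operatorname{dist}(z,\Omega)\ge1$.

**Lower bound for $q<1$.** Put $\eta=\sqrt{1-r^2}$. We maintain a finite-dimensional subspace $W\subset Y$, a point $w\in W$ and a number $\delta>0$. They determine the nonempty set
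$$\Sigma=\{w+\delta v:\ v\in Y,\ v\perp W,\ \|v\|=1\}.$$
Initially $(W,w,\delta)=(\{0\},0,1)$. A call at $(\xi,y)$ is handled as follows.

- Replace $W$ by $W+\mathbb Ry$, and set $g(y)=\sqrt{\|y-w\|^2+\delta^2}$. This is the distance from $y$ to every point of the new $\Sigma$.
- If the call is to $S$ and $S_0y$ has not yet been assigned, choose a unit vector $e\in Y$ orthogonal to $W$. Replace $(W,w,\delta)$ by $(W+\mathbb Re,\ w+\eta\delta e,\ r\delta)$. Then set $S_0y=2w-y$, using the new $w$.

Both operations replace $\Sigma$ by a subset of itself, the second because $\eta^2+r^2=1$. Let $y_1,\dots,y_k$, with $k\le n$, be the distinct points at which $S_0$ was assigned, in order. Let $w_1,\dots,w_k$ be the corresponding new values of $w$.

When the method stops, add the $Y$-component of $z$ to $W$ and pick $p\in\Sigma$. This point belongs to every earlier set $\Sigma$. Hence $g(y)=\|y-p\|$ agrees with all the answers, and
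$$\|p\|=1,\qquad\|z-(0,p)\|\ge r^k\ge r^n . \tag{5.5}$$
For the same reason,
$$\|w_j-p\|=r^j\le r\|y_j-p\|,\qquad\langle y_j-w_j,\,w_j-p\rangle=0\qquad(1\le j\le k). \tag{5.6}$$

We next extend $S_0$ to all of $Y$. Choose continuous functions $\chi_j:Y\to[0,1]$ with disjoint supports and $\chi_j(y_j)=1$. Put
$$G(y)=y-p-\|y-p\|\sum_{j=1}^k\chi_j(y)\frac{w_j-p}{\|y_j-p\|}.$$
By (5.6), $\|G(y)-(y-p)\|\le r\|y-p\|$. Thus $G(y)\ne0$ for $y\ne p$. Squaring the same inequality gives
$$2\langle G(y),y-p\rangle\ge\|G(y)\|^2+\eta^2\|y-p\|^2\ge2\eta\|G(y)\|\,\|y-p\| .$$
Define $S_0p=p$ and
$$S_0y=y-2\frac{\langle G(y),y-p\rangle}{\|G(y)\|^2}\,G(y)\qquad(y\ne p).$$
This is the reflection of $y$ in a hyperplane through $p$. Consequently,
$$\|S_0y-p\|=\|y-p\|,\qquad\|y-S_0y\|\ge2\eta\|y-p\| .$$
It follows that $S_0$ is continuous and relatively nonexpansive, with $F(S_0)=\{p\}$. Since $G(y_j)=y_j-w_j$, the orthogonality in (5.6) gives $S_0y_j=2w_j-y_j$. So $S_0$ also agrees with all the answers.

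Finally, (5.1) says that $qr+\lambda^2\eta^2=1$. Hence (5.4) holds with $Z=\{p\}$. Lemma 5.3 yields a problem in $\mathcal P(H)$ with $\Omega=\{(0,p)\}$ on which the method returns $z$. The lower bound follows from (5.5). □

For $q>1$, the obstruction persists in finite dimension and under randomization. A *randomized method* is a measurable family of deterministic methods indexed by a random seed.

**Theorem 5.4.** *Let $q>1$, $\delta=1-1/(qr)$, and $H=\mathbb R^{D+1}$ with $D\ge2$. For every randomized method that makes at most $N$ calls, there is a problem in $\mathcal P(H)$ with $\operatorname{dist}(0,\Omega)=1$ for which the output from $u_0=0$ satisfies*
$$\mathbb P\big(\operatorname{dist}(z,\Omega)<(qr)^{-1/2}\big)\le2(N+1)e^{-D\delta^2/2}.$$

*Proof.* Let $Y=\mathbb R^D$ and $S_0=I$. For a unit vector $v\in Y$, put
$$Z_v=\{v,-v\},\qquad g_*(y)=\sqrt{\frac{1+\|y\|^2}{qr}},\qquad g_v(y)=\min\{g_*(y),\operatorname{dist}(y,Z_v)\}.$$
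Since $qr>1$, the function $g_v$ is 1-Lipschitz. Its zero set is $Z_v$. The identity
$$\operatorname{dist}(y,Z_v)^2=1+\|y\|^2-2|\langle y,v\rangle|$$
shows that (5.4) holds. So each $v$ defines a problem in $\mathcal P(H)$ with $\operatorname{dist}(0,\Omega)=1$. The same identity and $2\|y\|\le1+\|y\|^2$ show that
$$|\langle y,v\rangle|\le\delta\|y\|\quad\Longrightarrow\quad\operatorname{dist}(y,Z_v)\ge g_*(y)=g_v(y)\ge(qr)^{-1/2}. \tag{5.7}$$

Fix the seed, and run the method with the answers computed from $g_*$. This produces at most $N+1$ vectors in $Y$, namely the components of the queried points and of the output. They do not depend on $v$.

Now let $v$ be uniformly distributed on the unit sphere. For a unit vector $e$ and $0\le\delta<1$, the cap $\{v:\langle e,v\rangle\ge\delta\}$ has measure at most $e^{-D\delta^2/2}$ [3, Lemma 2.2]. So, outside an event of probability at most $2(N+1)e^{-D\delta^2/2}$, all these vectors satisfy the premise of (5.7). In that case the run on the problem defined by $v$ coincides with the run just described, and $\operatorname{dist}(z,\Omega)\ge(qr)^{-1/2}$. Averaging over the seed and applying Fubini's theorem gives a vector $v$ with the required property. □

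**Remark 5.5.** The threshold $q=1$ also governs the shape of the solution set. Suppose that $q<1$ and $S$ is continuous, and let $t=\kappa/(\lambda r)$. By (3.1), $T_t$ is Lipschitz, so $M_{1/2}T_t$ is continuous. By (4.1) and $\tau\le1/2$, its iterates satisfy $\|u_{n+1}-u_n\|\le4r^n\operatorname{dist}(u_0,\Omega)$. They therefore converge uniformly on bounded sets to a continuous retraction of $H$ onto $\Omega$, and $\Omega$ is contractible.

For $q\ge1$, in contrast, every nonempty closed subset $\{0\}\times Z$ of the hyperplane $\{0\}\times Y$ occurs as a solution set. It suffices to take $g=\operatorname{dist}(\cdot,Z)$ and $S_0=I$ in Lemma 5.3.

**Remark 5.6.** The lower bounds for $q\ge1$ use a linear isometry $S$. The lower bound for $q<1$ uses a continuous relatively nonexpansive mapping that need not be nonexpansive, so it does not exclude faster methods for nonexpansive $S$. We also make no claim that the constants in (3.6) are optimal in non-Hilbert spaces.

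## Use of AI tools declaration

This article was written by an AI system.

## References

1. Y. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, In: *Theory and applications of nonlinear operators of accretive and monotone type*, New York: Marcel Dekker, 1996, 15–50.
2. J. H. Alcantara, Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions, 2026, arXiv:2611.20523.
3. K. Ball, An elementary introduction to modern convex geometry, In: *Flavors of geometry*, Cambridge: Cambridge University Press, 1997, 1–58.
4. H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.*, **42** (2017), 330–348.
5. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
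6. M. Bounkhel, Iterative methods for nonconvex equilibrium problems in uniformly convex and uniformly smooth Banach spaces, *J. Funct. Spaces*, **2015** (2015), 346830.
7. M. Bounkhel, Contributions to the convergence analysis of nonconvex equilibrium problems, *AIMS Mathematics*, **10** (2025), 21468–21491.
8. M. Bounkhel, B. R. Al-Sinan, An iterative method for nonconvex equilibrium problems, *J. Inequal. Pure Appl. Math.*, **7** (2006), 75.
9. G. Gu, J. Yang, On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems, 2019, arXiv:1905.04537.
10. S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, **13** (2002), 938–945.
11. D. Leventhal, Metric subregularity and the proximal point method, *J. Math. Anal. Appl.*, **360** (2009), 681–688.
12. D. R. Luke, M. K. Tam, Generalized monotonicity and the proximal point algorithm, *Math. Oper. Res.*, 2025.
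13. D. R. Luke, N. H. Thao, M. K. Tam, Quantitative convergence analysis of iterated expansive, set-valued mappings, *Math. Oper. Res.*, **43** (2018), 1143–1176.
14. A. S. Nemirovski, D. B. Yudin, *Problem complexity and method efficiency in optimization*, New York: Wiley, 1983.
15. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, In: *Proceedings of the 39th International Conference on Machine Learning*, PMLR **162**, 2022.
16. T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, *Math. Oper. Res.*, **27** (2002), 170–191.
17. W. Takahashi, *Nonlinear functional analysis*, Yokohama: Yokohama Publishers, 2000.
18. W. Takahashi, K. Zembayashi, Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces, *Nonlinear Anal.*, **70** (2009), 45–57.
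19. M. Tao, X. Yuan, On the optimal linear convergence rate of a generalized proximal point algorithm, *J. Sci. Comput.*, **74** (2018), 826–850.
20. T. Valkonen, Preconditioned proximal point methods and notions of partial subregularity, 2017, arXiv:1711.05123.
21. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
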